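# Doubly robust inference for proximal indirect comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the transport of a treatment effect between two randomized trials when proxies stand in for unobserved effect modifiers. The estimator of Su, Rytgaard, Ravn and Eriksson is consistent if one of two bridge functions is estimated consistently. Its asymptotic linearity needs both, together with a rate for the product of their errors. We construct an estimator that is consistent with no correct bridge model and asymptotically linear as soon as one bridge lies in a prescribed nonparametric class. The other bridge may be any bounded measurable function, and the analyst need not know which model is correct. The root-$n$ rate is uniform over the union of the two models and extends to ill-posed problems. The construction requires a convex set of comparable operators around the true proxy operator. For categorical proxies whose conditional tables range over a compact set of positive nonsingular matrices, this requirement is exact: such inference is possible if and only if the convex hull of the set contains no singular matrix.

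## 1 Introduction

An indirect comparison contrasts treatments that were studied in different randomized trials. Its main step is to carry a treatment effect from a source trial to the population of a target trial. Su et al. (2024) identify the transported effect in the presence of unobserved effect modifiers by means of two proxies, an outcome bridge function $h_0$ and a participation bridge function $q_0$. Their Theorem 1 assumes that the conditional expectation operator between the proxies is bijective. It gives consistency if one bridge is estimated consistently. It gives asymptotic linearity if both are, and the product of the two errors is $o_P(n^{-1/2})$.

Double robustness thus protects the point estimate but not the confidence interval. Work on proximal and instrumental variable functionals has greatly relaxed the conditions on the operator. As far as we know, however, none of it yields a normal limit under the sole modelling assumption that one of two nonparametric bridge models is correct, without knowledge of which.

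In this work, we lower the number of correct bridge models by one in each part of the theorem. Consistency needs none, and asymptotic linearity needs one. The unmodelled bridge is subject to no smoothness, sparsity or rate condition. The influence function is unchanged, and a standard augmentation makes it efficient.

The gain needs some information about the joint law of the proxies, and we show that this is unavoidable. Under the distributional assumptions of Su et al. alone, no estimator has any guaranteed rate of convergence, even if $h_0$ is infinitely differentiable. For categorical proxies we determine exactly which restrictions on the range of their conditional table suffice. Continuity of that table in the covariates is also enough.

## 2 Indirect comparison with one modelled bridge function

We observe $n$ independent copies of $O=(S,SA,X,SY,W,SZ)\sim P_0$. Here $S=1$ marks the source trial, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. The covariates $X$, the adjustment proxy $W$ and the reweighting proxy $Z$ take values in Euclidean spaces. The propensity score $e_0$ is known. Put $\tilde Y=(2A-1)Y/e_0(A\mid X)$ and $\alpha_0=P_0(S=0)$, and let $P_0^1$ be the law given $S=1$. The bridge functions solve

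$$
E\{\tilde Y-h_0(W,X)\mid Z,X,S=1\}=0,\qquad E\{1-S-Sq_0(Z,X)\mid W,X\}=0. \tag{1}
$$

The target parameter is $\theta_0=E\{h_0(W,X)\mid S=0\}$, which does not depend on the choice of solution. Under the causal assumptions of Su et al., it is the average treatment effect in the target population. Define $T_0h=E\{h(W,X)\mid Z,X,S=1\}$ on $L_2(W,X;P_0^1)$, and

$$
\ell(h,q;O)=Sq(\tilde Y-h)+(1-S)h,\qquad \phi_0=\{\ell(h_0,q_0;O)-(1-S)\theta_0\}/\alpha_0 .
$$

The estimator of Su et al. is $n_0^{-1}\sum_i\ell(\hat h,\hat q;O_i)$, where $n_0=\sum_i(1-S_i)$. Its influence function is $\phi_0$.

**Assumption 1** (Regularity conditions). For a known constant $M\ge1$ and known probability measures $\nu_W,\nu_Z$:

(i) equations (1) have solutions bounded by $M$, $E(\tilde Y^2\mid Z,X,S=1)\le M^2$, and $\alpha_0\ge1/M$;

(ii) given $(X,S=1)$, the proxies $W$ and $Z$ have positive marginal densities, bounded by $M$, with respect to $\nu_W$ and $\nu_Z$.

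For categorical proxies we use uniform measures. Then (ii) asks only that each level have positive conditional probability. The law of $X$ is unrestricted.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner products and norms of $L_2(\nu_W)$, $L_2(\nu_Z)$ and their product. For a function of a proxy and $x$, put $\|f\|_2^2=E\|f(\cdot,X)\|^2$, and let $\|f\|_\infty$ be the corresponding essential supremum. For uniformly bounded functions, convergence in $\|\cdot\|_2$ is equivalent to convergence in $L_2(P_0^1)$.

The analyst specifies models $\mathcal F_h$ and $\mathcal F_q$ for the two bridges. Either may be wrong.

**Assumption 2** (Bridge models). Each class is bounded by $M$ and closed under uniform convergence. Its covering numbers $N(\epsilon)$ in the uniform norm satisfy $\int_0^\infty\{\log N(\epsilon)\}^{1/2}\,d\epsilon<\infty$.

Examples are Hölder balls of smoothness $s>d/2$ on a $d$-dimensional cube, additive classes built from such balls, and finite unions of these. We write $h_0\in\mathcal F_h$ when the class contains a solution of the first equation in (1), and we then let $h_0$ be that solution. The same convention applies to $q_0$.

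## 3 Stable sets of proxy operators

### 3.1 Stability

The joint law of the proxies at $X=x$ defines an operator $K_x:L_2(\nu_W)\to L_2(\nu_Z)$, of norm at most $M$, through

$$
\langle K_xf,g\rangle=E\{f(W)g(Z)\mid X=x,S=1\}.
$$

If both proxies have $k$ levels, then $K_x=k\Pi_x$, where $\Pi_x(z,w)=P_0(Z=z,W=w\mid X=x,S=1)$ is the conditional table.

For $L\ge1$, call a nonempty, bounded, convex set $\mathcal K$ of operators *$L$-stable* if

$$
\|Kf\|\le L\|K'f\|,\qquad \|K^*g\|\le L\|K'^*g\|\qquad(K,K'\in\mathcal K) \tag{2}
$$

for all $f$ and $g$. Convexity is the essential point, because it means that averaging members of $\mathcal K$ cannot cancel the association between the proxies.

We take $n=2m$ and split the sample into a training fold and an evaluation fold of size $m$. Their roles are later exchanged.

**Assumption 3** (Stability). For a known $L$, there are $L$-stable sets $\mathcal K(x)$, fixed in advance or computed from half of the training fold, such that $\tau=O_P(n^{-1/2})$, where

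$$
\tau(x)=\inf_{K\in\mathcal K(x)}\|K-K_x\|,\qquad \tau^2=\int\tau(x)^2\,dP_0(x).
$$

Sets of operators and functions are taken to have countable dense families of measurable selections, so that the suprema and minimizers below are measurable.

**Proposition 1.** *Under Assumption 1, Assumption 3 can be met in each of the following cases.*

1. *Both proxies have $k$ levels, and $\Pi_x$ lies in a known compact set whose convex hull contains no singular matrix.*
2. *Both proxies have $k$ levels, $X$ has compact support, and $x\mapsto\Pi_x$ is continuous and nonsingular on that support.*
3. *The proxies lie on the circle, with uniform $\nu_W,\nu_Z$ and conditional joint density $p_x(z-w)$. The $j$th Fourier coefficient of $p_x$ lies in $[c_j,Lc_j]$, for a known bounded sequence $c_j=c_{-j}>0$.*
4. *An estimator satisfies $\int\|\hat K_x-K_x\|^2\,dP_0(x)=O_P(n^{-1})$.*

The proof is in Supplementary Material §S1.1. Categorical proxies are the leading case of the bijectivity assumption, since a compact operator can be bijective only in finite dimensions. Case 2 needs no modulus of continuity and no rate for estimating $\Pi_x$.

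Case 1 covers replicate measurements. If $W$ and $Z$ are independent and identically distributed given the covariates and the unobserved modifiers, then $\Pi_x$ is positive semidefinite. A known positive lower bound on its eigenvalues therefore suffices.

Cases 3 and 4 allow any degree of ill-posedness. Case 4 arises with a regular parametric model for the proxies in the source trial.

### 3.2 Connections to other approaches

Debiased estimation of proximal and instrumental variable functionals has been developed by Kallus et al. (2021), Ghassami et al. (2022, 2025), Bennett et al. (2022, 2023) and Shen et al. (2026). These results handle ill-posed operators without Assumption 3, but their normal limits rest on rate or complexity conditions for both nuisance functions. For instance, the method of Bennett et al. (2023) adapts to whichever inverse problem is better posed, yet their Assumption 4 places both solutions in specified classes. Sieve plug-in estimators (Ai and Chen, 2003; Chen and Christensen, 2018) avoid fitting $q_0$, but offer no protection against a wrong model for $h_0$. Doubly robust inference with parametric bridges is treated by Cui et al. (2024). Condition (2) is related to the link conditions of Chen and Reiss (2011).

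Without proxies, doubly robust inference goes back to van der Laan (2014) and Benkeser et al. (2017); see also Bonvini et al. (2024) and van der Laan et al. (2024). Our closest antecedent is Hirshberg and Wager (2021), who attain efficiency by balancing over a Donsker class for the regression, with no model for the weights. Gu et al. (2026) extend the balancing principle to black-box learners. The argument of Hirshberg and Wager uses the fact that the residual is centred given the variables being balanced. That fails here: the functions to be balanced depend on $W$, whereas $\tilde Y-h_0$ is centred given $(Z,X)$.

We therefore choose the weights sequentially. The idea of answering a no-regret learner with a minimax response comes from approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005; Abernethy et al., 2011). Our additions are a response that works for every operator in a stable set, and a multiplier that makes the estimates from the two bridge models agree.

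## 4 Asymptotic theory for the target parameter

### 4.1 Sequential correction of the bridge functions

In this subsection the training fold is held fixed. It supplies starting values $h^\circ,q^\circ$, bounded by $M$, and one chain for each bridge. A *chain* is a sequence $\mathcal D_1,\mathcal D_2,\dots$ of nonempty finite sets of functions, each closed under change of sign. Its hull and its size are

$$
\mathcal U=\Big\{\sum_l u_l:u_l\in\operatorname{conv}\mathcal D_l\Big\},\qquad \sum_l\max_{u\in\mathcal D_l}\|u\|_\infty\,(4+\log|\mathcal D_l|)^{1/2}.
$$

Denote the two hulls by $\mathcal U_h,\mathcal U_q$ and the two sizes, assumed finite, by $\omega_h,\omega_q$. The aim is to have $h_0-h^\circ\in\mathcal U_h$ or $q_0-q^\circ\in\mathcal U_q$.

Put $G=m^{1/2}$. Fix an $L$-stable set $\mathcal K$, functions $f\in L_2(\nu_W)$ and $g\in L_2(\nu_Z)$, and a number $\lambda$. For $d=(a,b)\in L_2(\nu_W)\times L_2(\nu_Z)$, let

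$$
J_K(d)=\frac{\|d\|^2}{2G}+\frac{G}{2L^2}\big\{\|K(f-\lambda a)\|^2+\|K^*(g+\lambda b)\|^2\big\}-\langle Kf,b\rangle-\langle g,Ka\rangle .
$$

The *response* to $(f,g,\lambda)$ is the unique minimizer of the strongly convex function $\sup_{K\in\mathcal K}J_K(d)$ subject to

$$
\|(f-\lambda a,\,g+\lambda b)\|\le\|(f,g)\|. \tag{3}
$$

For another pair $d^\dagger=(a^\dagger,b^\dagger)$, define

$$
\Delta(d;K,d^\dagger)=\langle K(f-\lambda a),b^\dagger-b\rangle+\langle g+\lambda b,K(a^\dagger-a)\rangle .
$$

**Lemma 1.** *The response $d$ satisfies $\sup_{K\in\mathcal K}J_K(d)\le0$. For every $d^\dagger$ and every operator $K$ at distance $\eta$ from $\mathcal K$,*

$$
\Delta(d;K,d^\dagger)\le\frac{L^2\|d^\dagger\|^2-\|d\|^2/4}{G}+2G\eta^2\|(f,g)\|^2 .
$$

The next lemma applies the AdaHedge algorithm (de Rooij et al., 2014; Orabona, 2019) at each level of a chain. Chaining of this kind is due to Cesa-Bianchi and Lugosi (1999).

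**Lemma 2.** *There is a rule choosing $f_t\in\mathcal U_h$ from $(\rho_i,W_i,X_i)_{i<t}$ such that, almost surely and for arbitrary real $\rho_1,\dots,\rho_m$,*

$$
\sup_{u\in\mathcal U_h}\Big|\sum_t\rho_tu(W_t,X_t)\Big|\le\sum_t\rho_tf_t(W_t,X_t)+2\omega_h\Big(\sum_t\rho_t^2\Big)^{1/2}.
$$

*The analogous statement holds for $\mathcal U_q$.*

The lemmas are proved in §S1.2 and §S1.3. Set $\kappa=1/(32M^3)$, and process the evaluation observations $t=1,\dots,m$ as follows.

1. Obtain $f_t\in\mathcal U_h$ from the past residuals $\rho_i$, and $g_t\in\mathcal U_q$ from the past residuals $\sigma_i$, by Lemma 2. Put $\lambda_t=(\kappa/G)\sum_{i<t}D_i$.
2. Let $d_t=(a_t,b_t)$ be the response to $\{f_t(\cdot,X_t),g_t(\cdot,X_t),\lambda_t\}$ for the set $\mathcal K(X_t)$. At $x=X_t$, put $h_t=h^\circ+a_t$ and $q_t=q^\circ+b_t$.
3. Evaluate at $O_t$ the quantities
$$
\rho_t=1-S_t-S_tq_t,\qquad \sigma_t=S_t(\tilde Y_t-h_t),\qquad D_t=\ell(h^\circ,q_t;O_t)-\ell(h_t,q^\circ;O_t).
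$$

The average of $\ell(h^\circ,q_t;O_t)$ will be accurate if the outcome model is correct. The average of $\ell(h_t,q^\circ;O_t)$ will be accurate if the participation model is correct. The multiplier $\lambda_t$ keeps the two averages together, so we can always use the first.

Put $\omega=\omega_h+\omega_q$ and

$$
\varepsilon^2=\|h_0-h^\circ\|_2^2+\|q_0-q^\circ\|_2^2,\qquad \Gamma=\varepsilon^2+\omega+(1+m\tau^2)\omega^2,
$$

$$
\delta=\min\Big\{\inf_{u\in\mathcal U_h}\|h_0-h^\circ-u\|_2,\ \inf_{u\in\mathcal U_q}\|q_0-q^\circ-u\|_2\Big\}.
$$

**Proposition 2** (Finite-sample bound). *Suppose Assumption 1 holds and the sets $\mathcal K(x)$ are $L$-stable, with $\tau<\infty$. Conditionally on the training fold,*

$$
E\Big|\frac1m\sum_{t=1}^m\{\ell(h^\circ,q_t;O_t)-\ell(h_0,q_0;O_t)\}\Big|\le C\big\{m^{-1/2}(\Gamma+\Gamma^{1/2})+\delta\,\Gamma^{1/2}\big\}, \tag{4}
$$

*where $C$ depends only on $M$ and $L$.*

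The proof is in §S1.4. If both hulls are $\{0\}$, the last term is of the order of the usual product of errors. If one hull contains the error of its starting value, that term vanishes. The bound is then $o(m^{-1/2})$ whenever $\Gamma\to0$, however slowly.

### 4.2 Doubly robust inference

Let $\hat h,\hat q$ be pilot estimators, computed on the training fold and bounded by $M$. They may come from any method. Under bijectivity, they can be made consistent without a model.

**Proposition 3.** *There are pilot estimators such that $\|\hat h-h_0\|_2+\|\hat q-q_0\|_2=o_P(1)$ at every law for which Assumptions 1 and 3 hold and $T_0$ is bijective.*

The construction is in §S1.5. We next choose the starting values and chains. Let $P_m'$ be the empirical law of the training fold. Let $(B_j)$ and $(B_j')$ enumerate the rectangles with rational corners in the spaces of $(z,x)$ and $(w,x)$. Define

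$$
R_h(h)=\sum_j2^{-j}\big[P_m'\{1_{B_j}S(\tilde Y-h)\}\big]^2,\qquad R_q(q)=\sum_j2^{-j}\big[P_m'\{1_{B_j'}(1-S-Sq)\}\big]^2,
$$

$$
V_h=\{h\in\mathcal F_h:R_h(h)\le n^{-1/2}\},\qquad V_q=\{q\in\mathcal F_q:R_q(q)\le n^{-1/2}\}.
$$

If $V_h$ is empty, take $h^\circ=\hat h$ and $\mathcal U_h=\{0\}$. Otherwise take any $h^\circ\in V_h$. Let $\epsilon_l=2^{1-l}M$ and $V^0=\{h^\circ\}$. For $l\ge1$, let $V^l\subset V_h$ be a smallest $\epsilon_l$-net of $V_h$ in the uniform norm, and put

$$
\mathcal D_l=\{\pm(u-u'):u\in V^l,\ u'\in V^{l-1},\ \sup|u-u'|\le3\epsilon_l\}.
$$

Treat $V_q$ in the same way. Run the procedure of §4.1, exchange the folds, and run it again. With each observation using the functions from the run in which it was evaluated, set

$$
\hat\theta=\frac1{n_0}\sum_{i=1}^n\ell(h^\circ,q_i;O_i),\qquad \hat\Omega=\frac n{n_0^2}\sum_{i=1}^n\{\ell(h^\circ,q^\circ;O_i)-(1-S_i)\hat\theta\}^2 .
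$$

Both are set to zero if $n_0=0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. *Let $T_0$ be bijective, and use the pilots of Proposition 3. Then $\hat\theta$ is consistent, even if both bridge models are wrong. If either $h_0\in\mathcal F_h$ or $q_0\in\mathcal F_q$, then*
$$
\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\phi_0(O_i)+o_P(n^{-1/2}),\qquad \hat\Omega=E\phi_0^2+o_P(1). \tag{5}
$$

2. *More generally, let $T_0$ and its adjoint be injective, and let the pilots be consistent in $L_2(P_0^1)$. Then (5) holds under any one of the conditions*
$$
h_0\in\mathcal F_h,\qquad q_0\in\mathcal F_q,\qquad \|\hat h-h_0\|_{P_0^1}\|\hat q-q_0\|_{P_0^1}=o_P(n^{-1/2}).
$$

3. *Let the pilots be arbitrary, and allow nonunique bridges. If either $h_0\in\mathcal F_h$ or $q_0\in\mathcal F_q$, then for all $t,B>0$,*
$$
P_0(n^{1/2}|\hat\theta-\theta_0|>t)\le\frac{C(1+B^2)}t+Cn^{-1/2}+2P_0(n^{1/2}\tau>B).
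$$
*The constant depends only on $M$, $L$ and the two entropy integrals.*

The proof is in §S1.6. Under (5), Wald intervals are asymptotically valid provided $E\phi_0^2>0$. Part 2 keeps the product condition of Su et al. as one of three alternatives. Part 3 gives the root-$n$ rate uniformly over the union of the two models, whenever Assumption 3 holds uniformly. It includes laws at which the wrong model cannot be detected.

For Hölder classes, the theorem needs smoothness above $d/2$ for one bridge only. This threshold cannot be lowered. With constant proxies, the problem reduces to estimating a mean under missingness at random. Robins et al. (2009) rule out the root-$n$ rate there when the two smoothness indices sum to less than $d/2$.

**Corollary 1** (Efficiency). *Suppose in addition that $A$ is independent of $(Z,W)$ given $(X,S=1)$, that $e_0\ge1/M$, and that $\mu_0=E(Y\mid Z,W,A,X,S=1)$ is bounded by $M$. Let $\hat\mu$ be an $L_2(P_0^1)$-consistent estimator from the training fold, bounded by $M$. On the evaluation fold, replace $M$ by $4M^2$ in $\kappa$, and replace $\tilde Y$ by*

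$$
\tilde Y(\hat\mu)=\hat\mu(Z,W,1,X)-\hat\mu(Z,W,0,X)+\frac{2A-1}{e_0(A\mid X)}\{Y-\hat\mu(Z,W,A,X)\}.
$$

*Then parts 1 and 2 of Theorem 1 hold with $\tilde Y(\mu_0)$ in place of $\tilde Y$ in $\phi_0$.*

Such an estimator $\hat\mu$ always exists (Stone, 1977). The resulting influence function is the one that Su et al. show to be efficient under their assumptions.

For categorical proxies, the entropy condition can be replaced by the Donsker property itself. This admits, for example, functions of bounded variation in a scalar covariate.

**Proposition 4.** *Suppose that both proxies have $k$ levels, $|\tilde Y|\le M$, and Assumptions 1 and 3 hold with $P_0(\tau=0)\to1$. Let $\mathcal F_h,\mathcal F_q$ be bounded by $M$ and closed in $\|\cdot\|_2$. Suppose the classes $\{h(w,\cdot):h\in\mathcal F_h\}$ and $\{q(z,\cdot):q\in\mathcal F_q\}$ are $P_0$-Donsker for all $w,z$. Then part 1 of Theorem 1 holds for the modified estimator of §S1.7.*

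### 4.3 An exact criterion for categorical proxies

Let $\mathcal T$ be a compact set of nonsingular $k\times k$ tables with positive entries. Let $\mathcal P(\mathcal T)$ consist of the laws with $X\in[0,1]$ that satisfy Assumption 1 and have $\Pi_x\in\mathcal T$ for all $x$. Here $M$ is any fixed constant that is sufficiently large in terms of $\mathcal T$. Throughout this model, $T_0$ is bijective and its inverse is uniformly bounded.

**Theorem 2.**

1. *Suppose the convex hull of $\mathcal T$ contains no singular matrix. For any two classes satisfying Assumption 2, there is an estimator that satisfies (5) at every law in $\mathcal P(\mathcal T)$ with $h_0\in\mathcal F_h$ or $q_0\in\mathcal F_q$. It is root-$n$ consistent uniformly over these laws.*

2. *Suppose the convex hull contains a singular matrix. Then there is a class $\mathcal F_h$ satisfying Assumption 2, whose derivatives in $x$ of each order are uniformly bounded, with the following property. For every sequence of estimators $\tilde\theta_n$ and every positive sequence $r_n\to0$, some law in $\mathcal P(\mathcal T)$ has $h_0\in\mathcal F_h$ and*
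$$
\limsup_{n\to\infty}P_0(|\tilde\theta_n-\theta_0|>r_n)\ge1/2 .
$$

The proof, in §S1.8, uses random variation on fine cells in the manner of Robins and Ritov (1997). The impossibility results of Smucler et al. (2025) and Graham and Rotnitzky (2026) arise from weak or ill-posed operators. In part 2, by contrast, the proxies are uniformly strong at every covariate value. The obstruction is that pooling covariate values can erase their association.

Knowing the sign of the association does not prevent this. The table

$$
\frac1{20}\begin{pmatrix}4&1\\11&4\end{pmatrix}
$$

and its transpose both have positive determinant, while their average has negative determinant, as in Simpson's paradox. Some mixture of the two is therefore singular.

## 5 Discussion

A model for the second bridge can be exchanged for coarse knowledge of the joint law of the proxies. That law involves neither the outcome nor the target trial.

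The result has limits. Assumptions 1(ii) and 3, and knowledge of $M$, are additional to the assumptions of Su et al. We have proved the stability criterion to be exact only in the categorical setting of Theorem 2. For ill-posed operators, the root-$n$ rate needs one correct model, but asymptotic linearity also needs unique bridges and consistent pilots. Finally, the nets in §4.2 can be very large, and we have not studied the estimator numerically.

## Supplementary material

## S1 Proofs

Throughout, $C$ is a constant that may change from line to line. Write $s(x)=P_0(S=1\mid X=x)$. The second equation in (1) and the bound $|q_0|\le M$ give

$$
E\{(1-S)f^2\mid X\}\le M\,E(Sf^2\mid X)\le M^2s(X)\|f(\cdot,X)\|^2,\qquad s(X)\ge\frac1{2M}, \tag{S1}
$$

for every function $f$ of $(W,X)$. In particular, the conditional law of $W$ in either trial is dominated by $\nu_W$.

### S1.1 Proof of Proposition 1

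In case 1, let $\mathcal K$ be $k$ times the convex hull. It is compact, so its singular values lie in an interval $[c,c']$ with $c>0$. It is therefore $(c'/c)$-stable.

In case 2, let $\hat\Pi_x$ be the empirical table in the smallest closed ball about $x$ that contains at least $n^{1/2}$ source observations. By (S1), $X$ has the same support in the source trial as overall. Cover this support by finitely many small balls of positive probability. The law of large numbers then shows that the radii defining $\hat\Pi_x$ tend to zero in probability, uniformly on the support. Balls cut out only polynomially many subsets of the sample. Hoeffding's inequality conditional on the covariates and trial indicators, a union bound, and uniform continuity now give $\sup_x\|\hat\Pi_x-\Pi_x\|=o_P(1)$.

Put $\hat K_x=k\hat\Pi_x$, and let $\mathcal K(x)$ be the ball about $\hat K_x$ whose radius is half its smallest singular value. Every member satisfies
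$$
\|\hat K_xf\|/2\le\|Kf\|\le3\|\hat K_xf\|/2,
$$
and likewise for adjoints. The ball is thus 3-stable. The smallest singular value of $K_x$ is bounded away from zero on the support, so $P_0(\tau=0)\to1$.

In case 3, take all convolution operators whose Fourier multipliers lie in the stated intervals, and apply Parseval's identity. In case 4, take $\mathcal K(x)=\{\hat K_x\}$. ∎

### S1.2 Proof of Lemma 1

Write $f'=f-\lambda a$ and $g'=g+\lambda b$. The terms in $\lambda\langle Ka,b\rangle$ cancel, so

$$
\langle Kf',b\rangle+\langle g',Ka\rangle=\langle Kf,b\rangle+\langle g,Ka\rangle . \tag{S2}
$$

Take $K_1,\dots,K_r\in\mathcal K$ and a probability vector $p$, and put $\bar K=\sum_ip_iK_i\in\mathcal K$. The operator $H(u,v)=(\bar K^*v,-\bar Ku)$ is bounded and skew-adjoint. Hence $I+\lambda GH$ has an inverse of norm at most one. Define

$$
(f',g')=(I+\lambda GH)^{-1}(f,g),\qquad a=G\bar K^*g',\qquad b=G\bar Kf' .
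$$

Then indeed $f'=f-\lambda a$ and $g'=g+\lambda b$, and (3) holds. By (2) and (S2), the pair $d=(a,b)$ satisfies

$$
\sum_ip_iJ_{K_i}(d)\le\frac{\|d\|^2}{2G}+\frac G2\big(\|\bar Kf'\|^2+\|\bar K^*g'\|^2\big)-\langle\bar Kf',b\rangle-\langle\bar K^*g',a\rangle=0 .
$$

The left side is continuous and convex in $d$ on the convex set (3). It is linear in $p$ on a compact simplex. The minimax theorem (Sion, 1958) allows the infimum over $d$ and the maximum over $p$ to be exchanged, so $\inf_d\max_iJ_{K_i}(d)\le0$. The infimum is attained, by strong convexity.

The sets $\{d\text{ satisfying (3)}:J_K(d)\le0\}$, for $K\in\mathcal K$, thus have the finite intersection property. They are closed, bounded and convex, hence weakly compact. They therefore have a common point, which proves the first claim.

Now let $d$ be the response. For $K\in\mathcal K$, Young's inequality and (S2) give

$$
\Delta(d;K,d^\dagger)\le J_K(d)+\frac{L^2\|d^\dagger\|^2-\|d\|^2}{2G}\le\frac{L^2\|d^\dagger\|^2-\|d\|^2}{2G}. \tag{S3}
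$$

Suppose instead that $K$ is at distance $\eta$ from $\mathcal K$, and put $y=\eta\|(f,g)\|$. By (3), the bound increases by at most

$$
y(\|d^\dagger\|+\|d\|)\le\frac{\|d^\dagger\|^2}{2G}+\frac{\|d\|^2}{4G}+\frac32Gy^2 .
$$

Since $L\ge1$, the second claim follows. ∎

### S1.3 Proof of Lemma 2

We recall the AdaHedge argument. Let $y_1,\dots,y_m\in\mathbb R^N$, with $N\ge2$, have partial sums $Y_t$. Put
$$
\Psi(y,\beta)=\beta\log\Big(N^{-1}\sum_je^{y_j/\beta}\Big),\qquad \Psi(y,0)=\max_jy_j.
$$
This function is nonincreasing in $\beta$ and is at least $\max_jy_j-\beta\log N$.

Start with $Q_0=0$. At step $t$, put $\beta_t=Q_{t-1}/\log N$ and $p_{t,j}\propto\exp(Y_{t-1,j}/\beta_t)$. If $\beta_t=0$, let $p_t$ be uniform on the maximizers of $Y_{t-1}$. Define

$$
\gamma_t=\Psi(Y_t,\beta_t)-\Psi(Y_{t-1},\beta_t)-p_t\cdot y_t,\qquad Q_t=Q_{t-1}+\gamma_t .
$$

Then $0\le\gamma_t\le2|y_t|_\infty$, and Hoeffding's lemma gives $\beta_t\gamma_t\le|y_t|_\infty^2/2$. Hence

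$$
Q_m^2=\sum_t(2Q_{t-1}\gamma_t+\gamma_t^2)\le(4+\log N)\sum_t|y_t|_\infty^2 .
$$

Since $\beta_t$ is nondecreasing, telescoping gives

$$
Q_m+\sum_tp_t\cdot y_t\ge\Psi(Y_m,\beta_{m+1})\ge\max_jY_{m,j}-Q_m .
$$

Thus $\max_jY_{m,j}\le\sum_tp_t\cdot y_t+2Q_m$.

Apply this at level $l$ with $y_t=\{\rho_tu(W_t,X_t)\}_{u\in\mathcal D_l}$, ignoring levels equal to $\{0\}$. Let $f_{t,l}$ be the resulting convex combination of $\mathcal D_l$, and put $f_t=\sum_lf_{t,l}$. Summing the bounds over $l$ and using $\mathcal U_h=-\mathcal U_h$ proves the lemma. ∎

### S1.4 Proof of Proposition 2

All expectations are conditional on the training fold. Let $E_t$ condition in addition on $X_1,\dots,X_m$ and $O_1,\dots,O_{t-1}$. Put $a^\dagger=h_0-h^\circ$, $b^\dagger=q_0-q^\circ$, $d_t^\dagger=(a^\dagger,b^\dagger)(\cdot,X_t)$ and $s_t=s(X_t)$. Functions multiplying $\rho_t$ or $\sigma_t$ are evaluated at $O_t$.

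The pair $(f_t,g_t)(\cdot,X_t)$ has norm at most $\omega$ almost surely. The first claim of Lemma 1 then gives $\|d_t\|\le2G\omega\{M+\tau(X_t)\}$. Consequently
$$
v^2=\frac1m\sum_tE\|d_t\|^2
$$
is finite, as are all expectations below.

*Step 1: conditional moments.* Expanding $\ell$ gives

$$
D_t=b_t\sigma_t-a_t\rho_t=S_tb_t(\tilde Y_t-h^\circ)-a_t(1-S_t-S_tq^\circ).
$$

By Assumption 1 and (S1),

$$
E_tD_t^2\le8M^3s_t\|d_t\|^2,\qquad E_t(\rho_t^2+\sigma_t^2)\le C(1+\|d_t\|^2). \tag{S4}
$$

For functions $f$ of $w$ and $g$ of $z$ that are fixed under $E_t$, the bridge equations give

$$
E_t(f\rho_t)=s_t\langle K_{X_t}f,b^\dagger-b_t\rangle,\qquad E_t(g\sigma_t)=s_t\langle g,K_{X_t}(a^\dagger-a_t)\rangle .
$$

Define

$$
\Lambda_t=f_t\rho_t+g_t\sigma_t+\lambda_tD_t=(f_t-\lambda_ta_t)\rho_t+(g_t+\lambda_tb_t)\sigma_t .
$$

Then $E_t\Lambda_t=s_t\Delta(d_t;K_{X_t},d_t^\dagger)$. By (S4) and the choice of $\kappa$, we have $\kappa E_tD_t^2/(2G)\le s_t\|d_t\|^2/(8G)$. Lemma 1 and $s_t\ge1/(2M)$ therefore yield

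$$
E_t\Big(\Lambda_t+\frac\kappa{2G}D_t^2\Big)\le\frac{L^2\|d_t^\dagger\|^2}G-\frac{\|d_t\|^2}{16MG}+2G\tau(X_t)^2\omega^2 . \tag{S5}
$$

*Step 2: balance and agreement.* Let
$$
I_h=\sup_{u\in\mathcal U_h}\Big|\sum_tu\rho_t\Big|,\qquad I_q=\sup_{u\in\mathcal U_q}\Big|\sum_tu\sigma_t\Big|.
$$
The definition of $\lambda_t$ implies

$$
\sum_t\lambda_tD_t=\frac\kappa{2G}\Big\{\Big(\sum_tD_t\Big)^2-\sum_tD_t^2\Big\}.
$$

Combining this identity with Lemma 2 gives

$$
I_h+I_q+\frac\kappa{2G}\Big(\sum_tD_t\Big)^2\le\sum_t\Big(\Lambda_t+\frac\kappa{2G}D_t^2\Big)+2\omega\Big\{\sum_t(\rho_t^2+\sigma_t^2)\Big\}^{1/2}.
$$

Take expectations, divide by $G=m^{1/2}$, and use (S4), (S5) and Jensen's inequality. We obtain

$$
\frac{E(I_h+I_q)}{m^{1/2}}+\frac\kappa{2m}E\Big(\sum_tD_t\Big)^2+\frac{v^2}{16M}\le L^2\varepsilon^2+2m\tau^2\omega^2+C\omega(1+v).
$$

Since $C\omega v\le v^2/(32M)+C'\omega^2$, it follows that

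$$
E(I_h+I_q)\le Cm^{1/2}\Gamma,\qquad E\Big(\sum_tD_t\Big)^2\le Cm\Gamma,\qquad v^2\le C\Gamma . \tag{S6}
$$

*Step 3: the remainder.* The summand in (4) has the two expansions

$$
S_t(b_t-b^\dagger)(\tilde Y_t-h_0)-a^\dagger\rho_t \tag{S7}
$$

and

$$
D_t+(a_t-a^\dagger)(1-S_t-S_tq_0)-b^\dagger\sigma_t . \tag{S8}
$$

The first term of (S7) and the second term of (S8) are martingale differences, by (1). Their conditional second moments are at most $C\|d_t-d_t^\dagger\|^2$. By (S6), their averages have absolute mean at most $C(\Gamma/m)^{1/2}$. The same holds for the average of $D_t$.

Suppose the minimum defining $\delta$ is attained on the outcome side. Write $a^\dagger=u+r$ with $u\in\mathcal U_h$ and $\|r\|_2$ arbitrarily close to $\delta$. As $0\in\mathcal U_h$, we may also require $\|r\|_2\le\varepsilon$. Then

$$
a^\dagger\rho_t=u\rho_t+r(1-S_t-S_tq_0)+S_tr(b^\dagger-b_t).
$$

We bound the absolute mean of the average of each term.

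- The first contributes at most $Cm^{-1/2}\Gamma$, by (S6).
- The second is independent over $t$ and centred, and contributes at most $Cm^{-1/2}\varepsilon$.
- The third contributes at most $M\|r\|_2(\varepsilon+v)\le C\|r\|_2\Gamma^{1/2}$, by the Cauchy–Schwarz inequality.

Together with (S7), these bounds prove (4).

On the participation side, write $b^\dagger=u+r$ with $u\in\mathcal U_q$. Then

$$
b^\dagger\sigma_t=u\sigma_t+S_tr(\tilde Y_t-h_0)+S_tr(a^\dagger-a_t).
$$

The same three bounds apply, and (S8) gives (4). ∎

### S1.5 Proof of Proposition 3

Condition on the half of the training fold used for $\mathcal K(x)$, and work on the event $\tau\le1$. For $u\in L_2(\nu_W)$, let $R_xu$ be the element of least norm in the closure of the convex set $\{Ku:K\in\mathcal K(x)\}$. The map $R_x$ need not be linear. The projection inequality and (2) give, for all $K\in\mathcal K(x)$,

$$
\langle R_xu,Ku\rangle\ge\|R_xu\|^2,\qquad \|R_xu\|\le\|Ku\|\le L\|R_xu\| .
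$$

Hence $\|R_xu\|\le\{M+\tau(x)\}\|u\|$, and

$$
\langle R_xu,K_xu\rangle\ge\|R_xu\|^2-\tau(x)\|u\|\|R_xu\|,\qquad \|K_xu\|\le L\|R_xu\|+\tau(x)\|u\| . \tag{S9}
$$

Let $u_1,u_2,\dots$ enumerate the rational linear combinations of indicators of rational rectangles in $(w,x)$, truncated to $[-M,M]$. They are dense among the functions bounded by $M$ in $L_2$ of every probability measure. For $i,j\le\lceil\log n\rceil$, let $\hat c_{ij}$ be the average, over the other half of the training fold, of

$$
S\,\big[R_X\{(u_j-u_i)(\cdot,X)\}\big](Z)\,\{\tilde Y-u_i(W,X)\}.
$$

Set $\hat h=u_{\hat\imath}$, where $\hat\imath$ minimizes $\max_j\hat c_{ij}$. The mean of $\hat c_{ij}$ is

$$
c_{ij}=\int s(x)\langle R_x(u_j-u_i),K_x(h_0-u_i)\rangle\,dP_0(x),
$$

and its variance is at most $C/n$. Chebyshev's inequality and a union bound give $\max_{i,j}|\hat c_{ij}-c_{ij}|=o_P(1)$.

Fix $\eta\in(0,1)$ and an index $j$ with $\|u_j-h_0\|_2\le\eta$. Then $c_{ji}\le C\eta$ for all $i$. The choice of $\hat\imath$ thus implies $c_{\hat\imath j}\le C\eta+o_P(1)$. With $u=u_j-\hat h$, the first inequality in (S9) gives

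$$
c_{\hat\imath j}\ge\frac1{2M}\int\|R_xu\|^2\,dP_0(x)-C\tau-C\eta .
$$

Use the second inequality in (S9) and let $\eta$ decrease to zero. This shows that $\int\|K_x(\hat h-h_0)\|^2\,dP_0(x)=o_P(1)$.

For any bounded $u$, the function $K_xu$ is $T_0u$ multiplied by the conditional density of $Z$. Therefore $E(|T_0u|\mid X=x,S=1)\le\|K_xu\|$. As $|T_0(\hat h-h_0)|\le2M$, we obtain $\|T_0(\hat h-h_0)\|_{P_0^1}=o_P(1)$. A bounded bijection has a bounded inverse, so $\hat h$ is consistent.

For $\hat q$, use a dictionary in $(z,x)$, the adjoint operators and the residuals $1-S-Su_i$. The variance bound follows from (S1), and $T_0^*$ is also bijective. The rest of the argument is unchanged. ∎

### S1.6 Proofs of Theorem 1 and Corollary 1

We first study $V_h$; the same statements hold for $V_q$. The class $\mathcal F_h$ is compact in the uniform norm, and $R_h^{1/2}$ is 1-Lipschitz in that norm. At each fixed $h$, it converges in probability to its population version $\bar R_h^{1/2}(h)$, so the convergence is uniform. The continuous function $\bar R_h$ vanishes exactly at the solutions of the outcome bridge equation. Three facts follow.

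(a) If $h_0\in\mathcal F_h$, then $ER_h(h_0)\le C/n$. Hence $P_0(h_0\notin V_h)\le Cn^{-1/2}$.

(b) If $\mathcal F_h$ contains no solution, then $\min\bar R_h>0$. Hence $V_h$ is empty with probability tending to one.

(c) If $h_0\in\mathcal F_h$ and $T_0$ is injective, then $\sup_{h\in V_h}\|h-h_0\|_\infty=o_P(1)$. Indeed, $\bar R_h$ is bounded away from zero on each compact set $\{h\in\mathcal F_h:\|h-h_0\|_\infty\ge\eta\}$, $\eta>0$.

When $V_h$ is nonempty, telescoping through the nearest points of the nets shows that $V_h-h^\circ\subset\mathcal U_h$. Also $|V^l|\le N(\epsilon_l/2)$, and every member of $\mathcal D_l$ is a difference of two members of $V_h$. Writing $\operatorname{diam}V_h$ for the diameter in $\|\cdot\|_\infty$, we get

$$
\omega_h\le\sum_{l\ge1}\min(3\epsilon_l,\operatorname{diam}V_h)\big[4+\log\{2N(\epsilon_l/2)^2\}\big]^{1/2}. \tag{S10}
$$

By Assumption 2, this is bounded by a constant. By dominated convergence, it tends to zero with the diameter.

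Let $\mathrm{Rem}$ be the mean, over the two runs, of the average inside (4). Then

$$
\hat\theta-\theta_0=\frac n{n_0}\Big\{\frac{\alpha_0}n\sum_i\phi_0(O_i)+\mathrm{Rem}\Big\}. \tag{S11}
$$

*Part 3.* By (a), $\delta=0$ in both runs except on an event of probability at most $Cn^{-1/2}$. In a run with $n^{1/2}\tau\le B$, we have $\Gamma\le C(1+B^2)$ by (S10). Moreover $P_0(n_0<n\alpha_0/2)\le C/n$ and $E\phi_0^2\le C$. Apply Markov's inequality to the first term in braces in (S11). Apply it also to each run, conditionally on its training fold, using Proposition 2. This gives the stated bound.

*Part 2.* By (a)–(c), (S10) and consistency of the pilots, $\varepsilon=o_P(1)$ and $\omega=o_P(1)$. Since $m\tau^2=O_P(1)$, also $\Gamma=o_P(1)$. If either model is correct, then $\delta=0$ with probability tending to one. Proposition 2 then gives $\mathrm{Rem}=o_P(n^{-1/2})$.

If neither model is correct, both hulls are $\{0\}$ with probability tending to one, by (b). The response to $(0,0,0)$ is zero, so by induction $d_t=0$ and $D_t=0$ for all $t$. The estimator is then the cross-fitted estimator of Su et al. For $h,q$ bounded by $M$,

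$$
\ell(h,q;O)-\ell(h_0,q_0;O)=S(q-q_0)(\tilde Y-h_0)+(h-h_0)(1-S-Sq). \tag{S12}
$$

This has mean $-E\{S(h-h_0)(q-q_0)\}$ and second moment at most $C(\|h-h_0\|_2^2+\|q-q_0\|_2^2)$. The product condition and Chebyshev's inequality again give $\mathrm{Rem}=o_P(n^{-1/2})$.

In either case, (S11) yields the expansion in (5). The second-moment bound for (S12) also shows that
$$
\frac1n\sum_i\{\ell(h^\circ,q^\circ;O_i)-\ell(h_0,q_0;O_i)\}^2=o_P(1).
$$
Consistency of $\hat\Omega$ follows from that of $\hat\theta$ and $n_0/n$, and from the law of large numbers.

*Part 1.* If one model is correct, combine part 2 with Proposition 3. If neither is, (b), (S12) and Proposition 3 give $\mathrm{Rem}=o_P(1)$. Thus $\hat\theta$ is consistent. ∎

*Proof of Corollary 1.* Given the training fold, $\tilde Y(\hat\mu)$ and $\tilde Y$ have the same conditional mean given $(Z,W,X,S=1)$. They differ by at most $2M+M^2$. Hence Assumption 1 holds for $\tilde Y(\hat\mu)$ with the same bridges and the constant $4M^2$, and the preceding bounds apply.

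It remains to replace $\hat\mu$ by $\mu_0$ in the leading term. The difference $Sq_0\{\tilde Y(\hat\mu)-\tilde Y(\mu_0)\}$ is conditionally centred, with second moment $o_P(1)$. Its average is therefore $o_P(n^{-1/2})$, and its empirical second moment is $o_P(1)$. ∎

### S1.7 Proof of Proposition 4

Keep the starting values of §4.2. When $V_h$ is nonempty, put $\mathcal U_h=\{\pm(h-h^\circ):h\in V_h\}$, and define $\mathcal U_q$ likewise. We change the response and the learning rule. Work on the event $\tau=0$, and note that $\|d_t^\dagger\|\le3M$.

*A bounded response.* We claim that some $d$ with $\|d\|\le3LM$ satisfies
$$
\Delta(d;K,d^\dagger)\le\frac{L^2\|d^\dagger\|^2-\|d\|^2}{2G}
$$
for all $K\in\mathcal K$ and $\|d^\dagger\|\le3M$. By (S2), $\Delta$ is affine in $d$. As in §S1.2, it therefore suffices to satisfy the averaged inequality for each finite mixture of pairs $(K_i,d_i^\dagger)$ with weights $p_i$.

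Put $\bar K=\sum_ip_iK_i$. By (2), for every $u$,

$$
\Big|\sum_ip_i\langle u,K_ia_i^\dagger\rangle\Big|\le L\Big(\sum_ip_i\|a_i^\dagger\|^2\Big)^{1/2}\|\bar K^*u\| .
$$

The Riesz representation theorem supplies $a$ with $\bar Ka=\sum_ip_iK_ia_i^\dagger$ and $\|a\|^2\le L^2\sum_ip_i\|a_i^\dagger\|^2$. Choose $b$ in the same way from the adjoints. Then $\sum_ip_i\Delta(d;K_i,d_i^\dagger)=0$, which proves the claim.

Use the feasible $d$ of least norm as the response. The residuals $|\rho_t|$ and $|\sigma_t|$ are then bounded by a known constant $B$.

*The learning rule.* We use random playouts, following Rakhlin et al. (2012). Let $\xi_1,\dots,\xi_m$ be independent and uniform on the $2k$ vectors $\pm2kB\,\mathbf e_w$, where $\mathbf e_w$ are the unit vectors of $\mathbb R^k$. For $y\in\mathbb R^k$, put

$$
\Phi_t(y)=E_\xi\sup_{u\in\mathcal U_h}\Big\{\sum_{i<t}\rho_iu(W_i,X_i)+y\cdot u(\cdot,X_t)+\sum_{i>t}\xi_i\cdot u(\cdot,X_i)\Big\}.
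$$

Let $f_t$ be a subgradient of $\Phi_t$ at zero. It is bounded, and it is fixed under $E_t$. The function $\psi(y)=\Phi_t(y)-\Phi_t(0)-f_t\cdot y$ is convex, nonnegative and zero at the origin.

The vector $y_t=\rho_t\mathbf e_{W_t}$ equals $cy^*$ for some possible value $y^*$ of $\xi_t$ and some $0\le c\le1/(2k)$. Hence $\psi(y_t)\le\psi(y^*)/(2k)\le E_\xi\psi(\xi_t)$. Equivalently,
$$
\Phi_t(y_t)-f_t\cdot y_t\le E_\xi\Phi_t(\xi_t).
$$
For $t\ge2$, the right side equals $\Phi_{t-1}(y_{t-1})$. Telescoping and the contraction principle give

$$
I_h-\sum_tf_t\rho_t\le\mathcal R_h:=2kB\sum_wE_\zeta\sup_{u\in\mathcal U_h}\Big|\sum_i\zeta_iu(w,X_i)\Big|,
$$

where the $\zeta_i$ are independent random signs. Define $g_t$ and $\mathcal R_q$ in the same way. The argument of §S1.4 now gives (4) with $\Gamma=\varepsilon^2+m^{-1/2}E(\mathcal R_h+\mathcal R_q)$.

*Conclusion.* The two models are compact in $\|\cdot\|_2$, since bounded Donsker classes are totally bounded in $L_2$. Their products with each fixed bounded function are Glivenko–Cantelli, so $R_h$ and $R_q$ converge uniformly. Facts (a)–(c) of §S1.6 therefore hold with $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$.

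For a bounded Donsker class, the expected supremum of $m^{-1/2}|\sum_i\zeta_iu(X_i)|$ over differences $u$ of $L_2$-norm at most $\eta_m$ tends to zero whenever $\eta_m\to0$ (van der Vaart and Wellner, 1996, §2.3). Hence $\Gamma=o_P(1)$, and the proof ends as in §S1.6. ∎

### S1.8 Proof of Theorem 2

Part 1 follows from case 1 of Proposition 1 and parts 1 and 3 of Theorem 1, with $\tau=0$.

For part 2, choose a singular mixture $\bar\Pi=\sum_{i=1}^rp_i\Pi^i$ of tables in $\mathcal T$. Choose $f\ne0$ with $\bar\Pi f=0$, scaled so that $\max_w|f(w)|$ is at most the smallest entry of the $\Pi^i$. Choose a positive probability vector $\pi$ with $c=\sum_w\pi(w)f(w)\ne0$. Changing the sign of $f$ if necessary, assume $c>0$.

*The class.* Let $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Let $b_j$ be a nonzero, nonnegative, smooth function supported in the interior of $I_j$, with derivatives of orders $0,\dots,j$ bounded by $2^{-j}$. Put

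$$
\mathcal F_h=\Big\{b_\beta(x)f(w):b_\beta=\sum_j\beta_jb_j,\ \beta\in\{0,1\}^{\mathbb N}\Big\}.
$$

This class is compact, and its derivatives of each order are uniformly bounded. It satisfies $N(2^{-j})\le2^j$, so Assumption 2 holds.

*The laws.* Fix $\beta$ and a measurable assignment $x\mapsto\Pi_x\in\{\Pi^1,\dots,\Pi^r\}$. Let $X$ be uniform on $[0,1]$, and let $S$ be an independent Bernoulli variable with mean $1/2$. Given $(X,S=0)$, let $W$ have law $\pi$. Given $(X=x,S=1)$, let $(Z,W,\tilde Y)$ have probabilities

$$
\tfrac12\big\{\Pi_x(z,w)+y\,b_\beta(x)(\Pi_xf)(z)/k\big\},\qquad y\in\{-1,1\}. \tag{S13}
$$

These are nonnegative by the scaling of $f$. In the source trial, let $A$ be an independent Bernoulli variable with mean $1/2$, and put $Y=(2A-1)\tilde Y/2$.

Direct summation shows that (1) is solved by

$$
h_0(w,x)=b_\beta(x)f(w),\qquad q_0(\cdot,x)=(\Pi_x^{\mathsf T})^{-1}\pi .
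$$

All these laws lie in $\mathcal P(\mathcal T)$ for large enough $M$. The parameter is $\theta_0=\sum_j\beta_j\vartheta_j$, where $\vartheta_j=c\int b_j>0$. It does not depend on the assignment of tables.

*The prior.* Choose increasing sample sizes $n_j$ with $r_{n_j}<\vartheta_j/2$. Divide $I_j$ into $jn_j^2$ equal cells. Assign tables to the cells independently, giving $\Pi^i$ probability $p_i$. Independently, let the $\beta_j$ be independent Bernoulli variables with mean $1/2$.

Fix $j$, and condition on all choices outside $I_j$. In a sample of size $n_j$, the probability that two covariates fall in the same cell of $I_j$ is at most $1/j$. Condition on covariates for which this does not happen, and average over the tables in $I_j$. The observations remain independent. For a source observation in $I_j$, the average of (S13) is $\bar\Pi(z,w)/2$, because $\bar\Pi f=0$. This does not involve $\beta_j$, and neither does the law of any other observation.

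The two mixture laws for $\beta_j=0$ and $\beta_j=1$ are therefore within $1/j$ in total variation. Their parameter values differ by $\vartheta_j>2r_{n_j}$. It follows that the prior mean of

$$
P_0(|\tilde\theta_{n_j}-\theta_0|>r_{n_j})
$$

is at least $(1-1/j)/2$. By the reverse Fatou lemma, the prior mean of its upper limit in $j$ is at least $1/2$. Some law in the family therefore has upper limit at least $1/2$. ∎

## References

Abernethy, J., Bartlett, P. L. and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. *Proc. COLT*.

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

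Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. *Ann. Statist.* 27.

Chen, X. and Christensen, T. M. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* 9.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119.

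de Rooij, S., van Erven, T., Grünwald, P. D. and Koolen, W. M. (2014). Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.* 15.

Ghassami, A., Robins, J. M. and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. *Proc. AISTATS*.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

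Orabona, F. (2019). A modern introduction to online learning. arXiv:1912.13213.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *Proc. NeurIPS*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A. and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Smucler, E., Robins, J. M. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

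Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Su, Z., Rytgaard, H. C., Ravn, H. and Eriksson, F. (2024). Proximal indirect comparison. arXiv:2405.10773.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, M. J. (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. *Int. J. Biostat.* 10.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proc. AISTATS*.
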